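# What the Factor-based AR-sieve Bootstrap Resamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The factor-based AR-sieve bootstrap fits an autoregression to factors estimated from sample autocovariance matrices. We ask which process this autoregression describes when the dimension is comparable to the sample size. Each estimated factor turns out to contain an *echo* of the preceding observations, so that the bootstrap imitates an explicit moving-average filter of the data. The result allows arbitrary loadings, any fixed number of lags and of fitted factors, and cross-correlated noise with slightly more than four moments. The echo can be estimated and subtracted. This gives a bootstrap that is consistent for the series projected on the estimated loadings, whether the factors are strong, weak, critical or absent. For Gaussian data we find the limiting coverage of both procedures. The uncorrected one can overcover or undercover, even with the correct number of factors.

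## 1 Introduction

The autoregressive (AR) sieve bootstrap resamples a stationary series through a long fitted autoregression (Bühlmann, 1997). Its range of validity in fixed dimension is well understood (Kreiss, Paparoditis and Politis, 2011; Meyer and Kreiss, 2015). Bi, Shang, Yang and Zhu (2021), henceforth BSYZ, carry it to high dimension by resampling the factors estimated by the method of Lam, Yao and Bathia (2011). Their theory covers pervasive factors. For weak factors their simulations show marked overcoverage, which they relate to overestimation of the number of factors.

The loadings in this procedure are chosen to make lagged covariances large. The dynamics are then estimated from the same observations. It is therefore natural to ask: *what time series is the bootstrap actually given?*

Random matrix results for this estimator mainly concern eigenvalues. Li, Wang and Yao (2017) locate the phase transition for one lag and isotropic Gaussian noise, and Bi, Han, Nie and Yang (2022) prove central limit theorems for spiked eigenvalues. For principal component analysis (PCA), weak factors are studied by Onatski (2012). Surplus factors are studied by Barigozzi and Cho (2020) and, when the true factor strengths diverge, by Liao, Tong, Wang and Xiu (2026). Closest to our question is the discrepancy between in-sample and out-of-sample PCA scores (Lee, Zou and Wright, 2010; Dobriban, Leeb and Singer, 2020), which is corrected by rescaling. We know of no corresponding description of serial dependence.

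We show that for autocovariance-based factors the discrepancy is a linear filter. We identify the filter, determine its effect on the bootstrap, and remove it. The results need no eigengap and no condition on factor strength. In particular, they cover eigenvectors at the edge of the noise spectrum.

The echo is an Onsager term, of the kind familiar from approximate message passing (Bayati and Montanari, 2011). Our proof uses linearization (Haagerup and Thorbjørnsen, 2005), a Fock space calculation in the spirit of Lehner (1999), and the spectral inclusion theorems of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024). The main step is an inequality for all approximate eigenvectors of the free model, which we transfer to the random matrix.

Section 2 defines the echo and Section 3 gives the procedures. Section 4 states the theory, Section 5 compares it with published simulations, and Section 6 concludes. Appendix A proves the theorems, using lemmas proved in Appendix B.

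## 2 Factor model and echo representation

We observe
$$y_t=\mu+Qf_t+u_t\in\mathbb R^N,\qquad t=1,\dots,T,$$
where $f_t\in\mathbb R^r$, $r\ge0$, and $u_t$ is white noise with covariance $\Sigma$. The loading matrix $Q=Q_T$ is deterministic and otherwise **arbitrary**.

Write $\Gamma_x(l)=\operatorname{Cov}(x_{t+l},x_t)$, and let $\hat\Gamma_x(l)$ be the centered sample version with divisor $T$. For a fixed number of lags $K$, put
$$\tilde\Gamma(k)=\frac{T}{T-k}\hat\Gamma_y(k),\qquad \tilde L=\sum_{k=1}^K\tilde\Gamma(k)\tilde\Gamma(k)^\top .$$
Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\tilde L$, with orthonormal eigenvectors $\hat q_j$. For a fixed $m$, which need not equal $r$, set
$$\hat Q=(\hat q_1,\dots,\hat q_m),\qquad \hat f_t=\hat Q^\top(y_t-\bar y).$$

The **echo** $(z_{jt})_t$ of the $j$th factor is the centered version of the series
$$\frac1{\hat\lambda_j}\sum_{k=1}^{\min(K,t-1)}\frac T{T-k}\,\hat q_j^\top\tilde\Gamma(k)(y_{t-k}-\bar y).$$
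The eigenvector equation says exactly that $\hat q_j=T^{-1}\sum_tz_{jt}y_t$. Thus $\hat q_j^\top y_t$ contains the term $z_{jt}\|u_t\|^2/T$, which does not vanish when $N\asymp T$. Feedback through the other observations amplifies this term.

To describe the amplified coefficient, let $\sigma_1\ge\dots\ge\sigma_N$ be the eigenvalues of $\Sigma$, and put $\psi(s)=T^{-1}\sum_i\sigma_i/(1-s\sigma_i)$ for $0\le s<1/\sigma_1$. Consider
$$a=\psi(s_0),\quad b=\psi(s_1),\qquad s_0=\frac{Kb}{\lambda-Kab},\quad s_1=\frac a{\lambda-Kab}.\tag{1}$$
By Lemma B.1 there is a threshold $\lambda_*$ such that (1) has a positive solution exactly when $\lambda\ge\lambda_*$. Let $(a(\lambda),b(\lambda))$ be the least one, and put $\tau(\lambda)=Kab/(\lambda-Kab)$. For $\lambda<\lambda_*$, keep $a,b,s_0,s_1,\tau$ at their values at $\lambda_*$. Write $a_j=a(\hat\lambda_j)$ and $\tau_j=\tau(\hat\lambda_j)$.

When $\Sigma=I$ and $c_T=N/T$, we have $a=c_T+\tau$ and $b=c_T+\tau/K$. Here $\tau$ is the smallest positive root of
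$$\lambda=(1+\tau)(c_T+\tau)(Kc_T+\tau)/\tau.\tag{2}$$

## 3 Factor-based AR-sieve bootstrap with echo removal

**Step 1: Estimation.** Compute $\hat Q$, $\hat f_t$ and $z_t=(z_{1t},\dots,z_{mt})^\top$.

**Step 2: Echo removal.** Let $n=\lceil\log T\rceil$ and $\lambda=(1+T^{-2\kappa})\hat\lambda_j$, with $\kappa$ as in Assumption 4.1. Put
$$\hat a_j=\frac{\sum_{i>n}\hat q_i^\top\hat\Gamma_y(0)\hat q_i\,\lambda/(\lambda-\hat\lambda_i)}{T+\sum_{i>n}\hat\lambda_i/(\lambda-\hat\lambda_i)},\qquad \check f_{jt}=\hat f_{jt}-\hat a_jz_{jt}.$$

**Step 3: Resampling.** Fit a VAR($p$) to $\check f_t$ by Yule–Walker. Let $f_t^*$ be the stationary solution of the fitted model, driven by independent draws from its centered residuals.

**Step 4: Reconstruction.** Set $y_t^*=\hat Q\hat Q^\top\bar y+\hat Qf_t^*$.

We call this the *corrected* bootstrap. The *uncorrected* bootstrap omits Step 2 and resamples $\hat f_t$. Up to centering and scaling conventions, it is the procedure of BSYZ.

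## 4 Asymptotic theory

### 4.1 Regularity assumptions

**Assumption 4.1.**

(i) $N/T\to c\in(0,\infty)$, and $r,m,K$ are fixed.

(ii) $u_t=\Sigma^{1/2}\epsilon_t$. The $\epsilon_{it}$ are i.i.d. from a fixed law with mean zero, variance one and a finite moment of order $d>4$. They are independent of $\{f_t\}$.

(iii) $C^{-1}\le\sigma_N\le\sigma_1\le C$, and $\sigma_1-\sigma_i\le Ci/N$ for all $i$.

Throughout, $\kappa$ is fixed with $0<\kappa<(d-4)/(24d)$.

Part (iii) prevents $\Sigma$ from having spikes of its own. It holds, for example, when a fixed fraction of the eigenvalues equal $\sigma_1$, or when the eigenvalues are spread evenly over an interval.

**Assumption 4.2.** The process $\{f_t\}$ does not depend on $T$. It is strictly stationary and centered, with absolutely summable fourth cumulants and $\sum_l|l|\,\|\Gamma_f(l)\|<\infty$. Its spectral density is positive definite at every frequency. The order satisfies $p\to\infty$ and $p=o(T^\kappa)$.

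Factor strength is carried entirely by $Q$. Since the sequence $Q_T$ is arbitrary, Theorems 4.1–4.4 are uniform in it.

### 4.2 Structure of the estimated factors

**Theorem 4.1.** Under Assumption 4.1, define $g_t$ by
$$\hat f_t=\hat Q^\top Q(f_t-\bar f)+\operatorname{diag}(a_1,\dots,a_m)\,z_t+g_t .$$
Then, uniformly over all lags $|l|<T$,
$$\hat\Gamma_g(l)=\mathbf 1_{\{l=0\}}\hat Q^\top\Sigma\hat Q+O_P(T^{-\kappa}),$$
and the lag-$l$ sample cross-covariance of $g$ and $f$ is $O_P(T^{-\kappa})\|\hat\Gamma_f(0)\|^{1/2}$. Moreover, each echo $z_j$ has sample variance $O_P(1)$, and its sample covariance with $\hat f_j$ is exactly one.

Once the echo is removed, the noise in $\hat f_t$ therefore has the second-order properties of fresh noise projected on $\hat Q$. No assumption on the dynamics of $f$ is needed.

Since $a_j\asymp1$, the last sentence of the theorem shows that the echo is negligible relative to $\hat f_j$ exactly when the sample variance of $\hat f_j$ diverges. This is why it does not appear for pervasive factors.

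### 4.3 Bootstrap limits

Define $N\times m$ matrices
$$V_0=\hat Q\operatorname{diag}(1+\tau_j),\qquad V_k=\tilde\Gamma(k)^\top\hat Q\operatorname{diag}\{(1+\tau_j)a_j/\hat\lambda_j\},\quad 1\le k\le K.$$
Let $y^\circ$ be an independent copy of $y$. Given the data, let $\Gamma^\circ(l)$ be the autocovariances of
$$f_t^\circ=\sum_{k=0}^KV_k^\top y^\circ_{t-k}.\tag{3}$$
Put
$$V=\sum_{k=0}^KV_k,\qquad \Omega=\sum_{l\in\mathbb Z}\Gamma_y(l),\qquad D=(\hat Q^\top\Gamma_y(0)\hat Q)^{1/2}.$$
Let $\Gamma^*$ be the bootstrap autocovariance of $f_t^*$, $\mathcal L^*$ the bootstrap law, and $d_K$ the Kolmogorov distance.

**Theorem 4.2.** Under Assumptions 4.1 and 4.2, the uncorrected bootstrap imitates (3):
$$\max_{|l|\le p}\|D^{-1}\{\Gamma^*(l)-\Gamma^\circ(l)\}D^{-1}\|\xrightarrow{p}0,$$
$$\sup_{v\ne0}d_K\Big(\mathcal L^*(\sqrt T\,v^\top\bar f^*),\ \mathcal N(0,v^\top V^\top\Omega Vv)\Big)\xrightarrow{p}0 .$$

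**Theorem 4.3.** Under the same assumptions, $\hat a_j=a_j+O_P(T^{-\kappa})$. The corrected bootstrap imitates $\hat Q^\top y_t^\circ$. That is, both limits in Theorem 4.2 hold with $\hat Q^\top\Gamma_y(l)\hat Q$ in place of $\Gamma^\circ(l)$ and $\hat Q$ in place of $V$.

### 4.4 Coverage for mean statistics

Let $v\ne0$ be a function of the centered data $\{y_t-\bar y\}$. For the target $v^\top\hat Q^\top\mu$, consider the reverse percentile interval built from $v^\top\hat Q^\top\bar y$ and the bootstrap law of $v^\top\bar f^*$.

The choice $v=\hat Q^\top\mathbf c$, for a fixed vector $\mathbf c$, gives the mean statistic of BSYZ. In their centered model $\mu=0$, so our target and theirs are both zero. Let $Z$ be standard normal, and define $n_\alpha$ by $\Pr(|Z|\le n_\alpha)=1-\alpha$.

**Theorem 4.4.** Suppose in addition that $f$ and $u$ are Gaussian. Conditionally on the centered data, the corrected interval of nominal level $1-\alpha$ has coverage $1-\alpha+o_P(1)$. The uncorrected interval has coverage
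$$\Pr(|Z|\le\rho\,n_\alpha)+o_P(1),\qquad \rho^2=\frac{v^\top V^\top\Omega Vv}{v^\top\hat Q^\top\Omega\hat Qv},$$
where $\rho$ is held fixed in the probability.

In the simplest model, $\rho$ has a closed form.

**Proposition 4.5.** Let Assumptions 4.1 and 4.2 hold with $K=m=r=1$, $\Sigma=I$ and $Q=q$ a unit vector. Write $\gamma_l=\Gamma_f(l)$ and $\omega=\sum_l\gamma_l$, and suppose $\gamma_1\ne0$. Let $\tau_\circ$ and $\tau_*$ be the positive roots of
$$\tau\gamma_0+|\gamma_1|\sqrt{\tau(1+\tau)}=c\qquad\text{and}\qquad\tau+2\tau^2=c,$$
respectively. Put $\tau=\min(\tau_\circ,\tau_*)$, $\beta=\operatorname{sign}(\gamma_1)\sqrt{\tau/(1+\tau)}$, and
$$\pi^2=\frac{c-\tau-2\tau^2}{c(1+2\tau)+\tau\gamma_0},\qquad \varrho=\pi^2\,\frac{c(1+2\tau)-\tau^2\gamma_0+\tau(1+\tau)\gamma_2}{c-\tau^2}.$$
Then $(q^\top\hat q_1)^2\xrightarrow{p}\pi^2$, and
$$\rho^2\xrightarrow{p}(1+\tau)^2\,\frac{\pi^2\omega(1+\beta)^2+1+\beta^2+2\beta\varrho}{\pi^2\omega+1}.\tag{4}$$
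If $\tau_\circ\ge\tau_*$, and also if $Q=0$, the limit is $c+\tfrac12(1+\sqrt{1+8c})$.

The equation for $\tau_\circ$ is the eigenvalue equation of Li, Wang and Yao (2017).

For pure noise with $N=T$, the intervals are too wide by a factor $\sqrt3$. The error can also have the other sign. Take $c=5$ and a Gaussian AR(1) factor of variance $21.1$. A nominal 95% interval has limiting coverage 99% when the autoregressive coefficient is $0.5$, and 88% when it is $-0.5$.

## 5 Comparison with published simulations

BSYZ simulate two AR(1) factors with coefficient $0.5$ and innovation variances $N^\nu$ and $N^\nu/2$. Proposition 4.5 treats one factor, so we evaluate it for each factor separately. This is a plausibility check, not a proved prediction for their design.

The table concerns $N=1000$ and nominal coverage $0.80$. The reported values are those of their quantile intervals, based on 1000 replications.

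| $\nu$ | $T$ | Formula, factor 1 | Formula, factor 2 | Reported |
|---|---|---|---|---|
| 0.6 | 200 | 0.845 | 0.878 | 0.854 |
| 0.6 | 500 | 0.820 | 0.837 | 0.836 |
| 0.6 | 1000 | 0.810 | 0.820 | 0.795 |
| 0.4 | 200 | 0.925 | 0.973 | 0.939 |
| 0.4 | 500 | 0.865 | 0.908 | 0.898 |
| 0.4 | 1000 | 0.837 | 0.865 | 0.831 |
| 0.2 | 200 | 0.997 | 1.000 | 0.988 |
| 0.2 | 500 | 0.957 | 0.991 | 0.977 |
| 0.2 | 1000 | 0.907 | 0.955 | 0.910 |

Six reported values lie between the two formula values, and the other three are within about $0.015$ of that range. The echo alone thus produces overcoverage of the observed size.

## 6 Conclusions and discussions

The factor-based AR-sieve bootstrap resamples the filtered process (3). Subtracting one observable series from each factor restores the dynamics of the projected data at every factor strength.

Three limitations remain.

1. Exact coverage is proved for Gaussian data, although Theorems 4.1–4.3 do not need Gaussianity.
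2. The target is the mean along the *estimated* loadings. These need not be close to the true loadings when the factors are weak.
3. The exponent $\kappa$ is small and has not been optimized. Finite-sample tuning of Step 2 is not studied here.

## Appendix A. Technical proofs of theorems

**Notation.** The positive constants $C$ and $c_0$ may change from line to line. "With high probability" means with probability tending to one. Fix $\kappa<\kappa'<(d-4)/(24d)$, and put $\delta_0=T^{-2\kappa'}$. Write $\operatorname{tr}_T=T^{-1}\operatorname{tr}$ and
$$F=T^{-1/2}(f_1,\dots,f_T)^\top,\qquad X=T^{-1/2}(u_1,\dots,u_T),\qquad Y=QF^\top+X.$$

On $\mathbb R^T$, let $\Pi$ be the centering projection, $S$ the one-step delay with zero padding, and $U$ the cyclic delay. With $S_k=\frac T{T-k}\Pi S^k\Pi$, we have $\tilde\Gamma(k)=YS_kY^\top$. Let $L_0$ denote $\tilde L$ computed from $X$ alone. Then $\operatorname{rank}(\tilde L-L_0)\le4Kr$.

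We use vectors with blocks indexed by $0,\dots,K$, on which $X,Y,F,Q$ act blockwise. Let $B$ have blocks $B_{0k}=B_{k0}^\top=S_k$ for $k\ge1$, and zero blocks elsewhere. Parametrize (1) by $\theta=\lambda^{-1/2}$, put $\theta_*=\lambda_*^{-1/2}$, and set
$$A=\operatorname{diag}(a,b,\dots,b)\otimes I_T,\qquad E=\operatorname{diag}(s_0,s_1,\dots,s_1)\otimes\Sigma,$$
$$M=(I-E)^{-1},\qquad R=(I-\theta BA)^{-1}\theta B .$$
The matrix $R$ is symmetric. By Lemma B.1, these matrices and $(I-\theta BA)^{-1}$ are bounded for $\theta\le\theta_*+o(1)$.

A superscript $\circ$ on $B$ or $R$ means that $S_k$ is replaced by $U^k$. For $\theta\le\theta_*$ and $j,k\ge1$, direct inversion gives
$$R^\circ_{00}=s_0I,\qquad R^\circ_{0k}=\theta(1+\tau)U^k,\qquad R^\circ_{jk}=s_1U^{k-j}.\tag{5}$$
For $\theta$ slightly above $\theta_*$, this holds up to $O(\theta-\theta_*)$. Both $B-B^\circ$ and $R-R^\circ$ have bounded nuclear norm.

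Let $\mathcal W\subset\mathbb R^N$ and $\mathcal Z\subset\mathbb R^T$ be deterministic subspaces of bounded dimension. Call $(w,\zeta)$ **admissible at $\theta$** if the blocks of
$$\phi=w-X\zeta\qquad\text{and}\qquad\chi=\zeta-\theta BX^\top w$$
lie in $\mathcal W$ and $\mathcal Z$, respectively. Define $g=X^\top w-A\zeta$ and $h=X\zeta-Ew$. Then
$$w=M(h+\phi),\qquad \zeta=Rg+(I-\theta BA)^{-1}\chi.\tag{6}$$

### Proof of Theorem 4.1

Condition on $f$. By Lemma B.4 and the rank bound, $\hat\lambda_m\ge\lambda_*-C\delta_0$ with high probability. Hence $\hat\lambda_j^{-1/2}\le\theta_*+\delta^2$ for $j\le m$, where $\delta=C\delta_0^{1/2}=O(T^{-\kappa})$.

Fix $j\le m$, and put
$$\theta=\hat\lambda_j^{-1/2},\quad w_0=\hat q_j,\quad w_k=\theta\tilde\Gamma(k)^\top\hat q_j,\quad x=Y^\top w,\quad\zeta=\theta Bx.$$
The eigenvector equation gives $\|w\|^2=2$ and $w=Y\zeta$. Also, $\sqrt T\,\Pi x_0=\hat f_j$ and $\sqrt T\,\zeta_0=z_j$.

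Let $\mathcal W$ be the column space of $Q$. Let $\mathcal Z$ be spanned by the columns of all $S_kF$ and $S_k^\top F$. Then $(w,\zeta)$ is admissible, with $\phi=QF^\top\zeta$ and $\chi=\theta BFQ^\top w$.

We next bound $\zeta$. Let $P^\perp$ be the projection on $\mathcal W^\perp$. For deterministic unit vectors $v,v'$, Chebyshev's inequality gives
$$v^\top X^\top P^\perp Xv'=\operatorname{tr}_T(\Sigma P^\perp)\,v^\top v'+O_P(T^{-1/2}).$$
Applying this to a basis of $\mathcal Z$, we obtain with high probability
$$\|P^\perp Xv\|\ge c_0\|v\|\qquad\text{for all }v\in\mathcal Z.\tag{7}$$
The vector $P^\perp X\chi=P^\perp(w-\theta XBX^\top w)$ is bounded. Hence $\chi$ and $\zeta$ are bounded, whatever the size of $Q$.

By the definition of $g$,
$$x=\xi+A\zeta,\qquad\text{where }\xi=FQ^\top w+g.\tag{8}$$
After centering, block $0$ of (8) is the stated decomposition. Apply Lemma B.3 to the pairs belonging to any two fitted factors, with the matrices $\Pi S^l\Pi$ and their transposes. This gives the autocovariances. Testing against the normalized columns of $\Pi S^l\Pi F$ and $\Pi (S^l)^\top\Pi F$ gives the cross-covariances.

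Finally, $\|\zeta_0\|\le C$ and $x_0^\top\zeta_0=w_0^\top Y\zeta_0=1$. ∎

### Proof of Theorem 4.2

Under Assumption 4.2, the sample autocovariances of $f$ up to lag $p+K$, whether cyclic or not, have error $O_P(pT^{-1/2})$. Also $\max_t\|f_t\|=O_P(T^{1/4})$.

The Gram matrix of $(S_1F,\dots,S_KF)$ has a positive definite limit, and so does that of $S_1^\top F$. Since $\chi$ is bounded,
$$\theta Q^\top w=O_P(1).\tag{9}$$
Thus $\theta\xi$ has norm $O_P(1)$. By Lemma B.3, its entries and the inner products of its blocks with $\mathbf 1/\sqrt T$ are uniformly $O_P(T^{-\kappa})$.

Equation (8) gives $\zeta=R\xi$, and
$$(R-R^\circ)\xi=(I-\theta BA)^{-1}(B-B^\circ)(I-\theta AB^\circ)^{-1}\theta\xi .$$
The blocks of $(I-\theta AB^\circ)^{-1}$ are bounded multiples of powers of $U$, so they preserve the smallness properties just noted. Up to $O(1/T)$, the matrix $B-B^\circ$ acts only through end coordinates and block means. The last display is therefore $O_P(T^{-\kappa})$. By (5),
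$$x_0=(1+\tau)\Big(\xi_0+\theta a\sum_{k=1}^KU^k\xi_k\Big)+O_P(T^{-\kappa})\tag{10}$$
in Euclidean norm.

We now check that the errors are small on the scale $D$. From (9) and $\tau=O(\theta^2)$,
$$Q^\top V_0=Q^\top\hat Q+O_P(1),\qquad Q^\top V_k=O_P(1)\quad(k\ge1).\tag{11}$$
Since $\|Dv\|^2\asymp\|Q^\top\hat Qv\|^2+\|v\|^2$, all of $D^{-1}$, $V_kD^{-1}$ and $Q^\top V_kD^{-1}$ are $O_P(1)$.

Expand the inner products of (10), using Lemma B.3 with the matrices $\Pi U^l\Pi$. This gives
$$\max_{|l|\le p}\|D^{-1}\{\hat\Gamma_{\hat f}(l)-\Gamma^\circ(l)\}D^{-1}\|+T^{-1/2}\max_t\|D^{-1}\hat f_t\|=O_P(T^{-\kappa}).$$
Here the passage from cyclic to ordinary autocovariances costs $O_P(pT^{-2\kappa})$. Also $\sum_l(1+|l|)\|D^{-1}\Gamma^\circ(l)D^{-1}\|=O_P(1)$.

It remains to bound the spectral density of (3) from below. Put $\Delta=\operatorname{diag}(a_j/\hat\lambda_j)$. For $v\in\mathbb C^m$ and real $\vartheta$, Cauchy–Schwarz and Lemma B.1(i) give
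$$\Big\|\sum_{k=1}^Ke^{ik\vartheta}\tilde\Gamma(k)^\top\hat Q\Delta v\Big\|^2\le K\sum_j\frac{a_j^2}{\hat\lambda_j}|v_j|^2\le(1-c_0)\|v\|^2 .$$
Hence $V(\vartheta)=\sum_{k=0}^KV_ke^{ik\vartheta}$ satisfies $\|V(\vartheta)v\|\ge c_0\|v\|$.

The quadratic form of the spectral density of (3) is comparable to $\|Q^\top V(\vartheta)v\|^2+\|V(\vartheta)v\|^2$. By (11), this is at least $\|Dv\|^2/O_P(1)$. Step 3 commutes with invertible linear maps, so Lemma B.5 applied to $D^{-1}\hat f_t$ finishes the proof. ∎

### Proof of Theorem 4.3

Let $\eta=T^{-2\kappa}$ and $\theta=\{(1+\eta)\hat\lambda_j\}^{-1/2}$. Since $\delta_0=o(\eta)$, we have $\theta\le\theta_*-c_0\eta$ with high probability. Let $P$ be the projection on the span of $\{\hat q_i:i>n\}$, and put $\hat G=(I-\theta^2P\tilde L)^{-1}$. Then
$$\hat a_j=\frac{\operatorname{tr}_T(\hat G\,PY\Pi Y^\top P)}{1+\operatorname{tr}_T(\hat G-I)}.$$

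The rank bound and Lemma B.4 give $\hat\lambda_{n+1}\le C$. For a unit vector $v$ in the range of $P$, the vector
$$\tilde\Gamma(1)^\top v=YS_1^\top(X^\top v+FQ^\top v)$$
is therefore bounded. Applying $P^\perp$ and (7) shows that $S_1^\top FQ^\top v$ is bounded, and hence so is $Q^\top v$. Thus $PY\Pi Y^\top P-XX^\top$ has bounded norm and rank $O(n)$.

Both $\hat G$ and $(I-\theta^2L_0)^{-1}$ have norm $O(\eta^{-1})$, and they differ by a matrix of rank $O(n)$. Replacing the two traces by their noise-only versions therefore costs $O(n/(T\eta))$. Lemma B.4(ii) now gives
$$\hat a_j=a(\theta)+O_P(\delta_0\eta^{-1/2}).$$
Lemma B.1(ii) gives $a(\theta)=a_j+O(\eta^{1/2})$, which proves the first claim.

Consequently, $\check f_t$ equals $\hat Q^\top Q(f_t-\bar f)+g_t$ plus a series of sample variance $O_P(T^{-2\kappa})$. The proof of Theorem 4.2, from (10) onward, applies with $V_0=\hat Q$ and $V_k=0$ for $k\ge1$. ∎

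### Proof of Theorem 4.4

Let $\mathcal G$ be generated by the centered factor and noise series. The matrices $\hat Q,V$ and the vector $v$ are $\mathcal G$-measurable. Also, $\sqrt T\bar u\sim\mathcal N(0,\Sigma)$ is independent of $(\mathcal G,\bar f)$.

Let $\mathsf T$ be the covariance matrix of the stacked vector $(f_1,\dots,f_T)$. Put $\mathsf J=\mathbf 1\otimes I_r$ and $\Omega_f=\sum_l\Gamma_f(l)$. Given $\mathcal G$, the vector $\sqrt T\bar f$ is Gaussian with covariance $T(\mathsf J^\top\mathsf T^{-1}\mathsf J)^{-1}$.

Assumption 4.2 gives $\|\mathsf T\mathsf J-\mathsf J\Omega_f\|=O(1)$ and $\|\mathsf T^{-1}\|=O(1)$. The conditional covariance therefore tends to $\Omega_f$. So does the unconditional covariance, and hence the conditional mean is $o_P(1)$.

Since $\Omega=Q\Omega_fQ^\top+\Sigma$, the statistic
$$\sqrt T\,v^\top\hat Q^\top(\bar y-\mu)\big/(v^\top\hat Q^\top\Omega\hat Qv)^{1/2}$$
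is conditionally Gaussian with mean $o_P(1)$ and variance $1+o(1)$. Theorems 4.2 and 4.3 supply the bootstrap quantiles. ∎

### Proof of Proposition 4.5

Here $\hat\lambda_1=O_P(1)$. We pass to subsequences along which all bounded quantities converge almost surely, and omit $o(1)$ terms. For the moment, let $\tau$ be the limit of $\tau(\hat\lambda_1)$.

By (2), $0<\tau\le\tau_*$, $a=b=c+\tau$, $M=(a/c)I$, and $\beta_0:=\theta a=\sqrt{\tau/(1+\tau)}$. Put $\pi_k=q^\top w_k$. As in (10),
$$x_0=(1+\tau)(\xi_0+\beta_0U\xi_1),\qquad x_1=(1+\tau)(\xi_1+\beta_0U^{-1}\xi_0).$$

By (6), (8) and Lemma B.3, $c\pi_k=aF^\top\zeta_k=F^\top(x_k-\xi_k)$. That is,
$$(c-\tau\gamma_0)\pi_k=\sqrt{\tau(1+\tau)}\,\gamma_1\pi_{1-k},\qquad k=0,1.\tag{12}$$
Expanding the exact identity $1=\theta x_0^\top S_1x_1$ gives
$$c+\tau=\tau(1+\tau)\{2+\gamma_0(\pi_0^2+\pi_1^2)\}+(1+2\tau)\sqrt{\tau(1+\tau)}\,\gamma_1\pi_0\pi_1 .$$
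Together with (12), this yields
$$c-\tau-2\tau^2=\tfrac12(\pi_0^2+\pi_1^2)\{c(1+2\tau)+\tau\gamma_0\}.\tag{13}$$
There are two possibilities. Either $\tau=\tau_*$ and $\pi_0=\pi_1=0$, or (12) has a nonzero solution, which forces $\tau\ge\tau_\circ$. In both cases $\tau\ge\min(\tau_\circ,\tau_*)$.

Suppose now that $\tau_\circ<\tau_*$. Take $\theta$ corresponding to $\tau_\circ$, and put $\pi^\circ=(1,\operatorname{sign}\gamma_1)$. By Lemma B.4 there is a bounded admissible pair with $\phi_k=(c/a)\pi_k^\circ q$ and $\chi=\theta BF\pi^\circ$. For this pair, (6) gives $q^\top w_k=\pi^\circ_k$.

Since $\pi^\circ$ solves (12) at $\tau_\circ$, equation (6) also gives $F^\top\zeta_k=(c/a)\pi_k^\circ$. Hence $\|w-\theta YBY^\top w\|\to0$, while $\|w\|\ge1$. It follows that $\hat\lambda_1\ge\theta^{-2}-o(1)$, so $\tau\le\tau_\circ$.

This identifies $\tau$. Equations (12) and (13) then give $\pi_1=\operatorname{sign}(\gamma_1)\pi_0$ and $\pi_0^2=\pi^2$.

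Return to the eigenvector, and put $\varrho=\operatorname{sign}(\gamma_1)w_0^\top w_1$. Expanding $w_0^\top w_1=\theta x_0^\top S_1x_0$ gives
$$(c-\tau^2)\varrho=\pi^2\big\{(1+2\tau)\sqrt{\tau(1+\tau)}\,|\gamma_1|+\tau(1+\tau)(\gamma_0+\gamma_2)\big\}.$$
By (12), this is the stated value of $\varrho$. Substituting $V=(1+\tau)(w_0+\beta_0w_1)$ and $\Omega=I+\omega qq^\top$ proves (4).

When $Q=0$, the same identities hold with all $\gamma_l=0$, and (12) forces $\pi_0=\pi_1=0$. Whenever $\pi=0$, the limit (4) equals $(1+\tau_*)(1+2\tau_*)=c+\frac12(1+\sqrt{1+8c})$. ∎

## Appendix B. Auxiliary lemmas and proofs

### B.1 The deterministic equations

Write (1) as $\mathbf a=\Phi_\theta(\mathbf a)$, where $\mathbf a=(a,b)$. Let $\theta_*$ be the supremum of the $\theta$ for which a positive solution exists. Let $J_\theta$ be the Jacobian of $\Phi_\theta$ at the least solution.

**Lemma B.1.** The following hold uniformly for large $T$.

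(i) $\theta_*\asymp1$. On $[0,\theta_*]$ the least solution exists and is nondecreasing in $\theta$, with $a,b\asymp1$. The quantities $1-K\theta^2ab$, $1-s_i\sigma_1$ and $1-K\theta^2a^2$ are at least $c_0$.

(ii) $\mathbf a$ is $\frac12$-Hölder in $\theta$, and $\tau(\theta_*)-\tau(\theta)\asymp(\theta_*-\theta)^{1/2}$.

(iii) For each $\theta<\theta_*$ there is a vector $P$, with entries $\asymp1$, such that $J_\theta P\le(1-c_0\sqrt{\theta_*-\theta})P$.

*Proof.* Both components of $\Phi$ are power series in $(a,b,\theta)$ with nonnegative coefficients. If $\Phi_\theta(\mathbf a)\le\mathbf a$ for some $\mathbf a\ge0$, iteration from zero therefore gives a least solution, at $\theta$ and at all smaller values.

The point $(2\psi(0),2\psi(0))$ satisfies this inequality when $\theta$ is a small constant, so $\theta_*\ge c_0$. Every solution satisfies $a,b\ge\psi(0)$ and
$$\sigma_1\theta^2\max(Kb,a)<1-K\theta^2ab.$$
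With monotonicity, this bounds $\theta_*$, $a$, $b$ and $(1-K\theta^2ab)^{-1}$. Assumption 4.1(iii) gives
$$\psi(s)\ge c_0\sum_{i\le N}\{N(1-s\sigma_1)+Ci\}^{-1}.$$
Since $\psi(s_i)$ is bounded, $1-s_i\sigma_1\ge c_0$. The least solution now extends continuously to $\theta_*$ by monotone convergence.

Take $\theta_*/2\le\theta<\theta'\le\theta_*$. Put $\Delta=\theta'-\theta$ and $P=\mathbf a(\theta')-\mathbf a(\theta)$. All first and second partial derivatives of $\Phi$ are $\asymp1$ in this range. Taylor expansion at the two endpoints gives, entrywise,
$$(I-J_\theta)P\asymp\Delta+\|P\|^2,\qquad (I-J_{\theta'})P=R_1-R_2,\quad R_1\asymp\Delta,\quad R_2\asymp\|P\|^2 .$$
The first relation shows that the entries of $P$ are comparable and that $J_\theta P\le(1-c_0\sqrt\Delta)P$. Taking $\theta'=\theta_*$ and normalizing $P$ proves (iii) in this range.

The Perron root of $J_{\theta'}$ is thus at most one. At $\theta_*$ it equals one. Otherwise, a small step along the Perron vector would give a strict supersolution, and $\theta_*$ could be increased.

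Multiply the second relation by the left Perron vector of $J_{\theta'}$. This gives $\|P\|^2\le C\Delta$, with $\|P\|^2\asymp\Delta$ when $\theta'=\theta_*$. For $\theta\le\theta_*/2$, monotonicity gives $J_\theta\le J_{\theta_*/2}$. So (iii) persists there, and $\mathbf a$ is Lipschitz by implicit differentiation. This proves (ii) and (iii).

Finally, Cauchy–Schwarz gives $a^2\le\psi(0)\{a+s_0\psi'(s_0)\}$. The first diagonal entry of $J_\theta$ is $J_{00}=s_0^2\psi'(s_0)$, and $\psi(0)\le b$. Hence
$$K\theta^2a^2\le1-(1-J_{00})(1-K\theta^2ab).$$
At $\theta_*$, the Perron root is one and the off-diagonal entries are $\asymp1$, so $J_{00}\le1-c_0$. Monotonicity completes (i). ∎

### B.2 The free model and its transfer

Let $\ell_{it}$ be creation operators on the full Fock space, so that $\ell_{it}^*\ell_{js}=\mathbf 1_{\{(i,t)=(j,s)\}}$. The free model replaces $\epsilon_{it}$ by $\ell_{it}+\ell_{it}^*$. Thus $X_{\rm free}=\mathsf c+\mathsf d^*$, where
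$$\mathsf c=T^{-1/2}\Sigma^{1/2}(\ell_{it})_{i,t},\qquad\mathsf d=T^{-1/2}(\ell_{it})_{t,i}\,\Sigma^{1/2}.$$
For deterministic matrices $H$ and $G$,
$$\mathsf c^*H\mathsf c=\operatorname{tr}_T(\Sigma H)I,\qquad\mathsf d^*G\mathsf d=\operatorname{tr}_T(G)\Sigma.\tag{14}$$
In particular, $\mathsf c^*$ and $\mathsf d^*$ have norm $O(T^{-1/2})$ on any deterministic subspace of bounded dimension, tensored with the Fock space.

We use the following result of Brailovskaya and van Handel (2024; Theorem 2.14 in arXiv:2201.05142), which builds on Bandeira, Boedihardjo and van Handel (2023).

> Let $Z=Z_0+\sum_iZ_i$ be a self-adjoint $n\times n$ matrix, with $Z_0$ deterministic and the $Z_i$ independent, centered and bounded in norm by $R_0$. Put $\sigma^2=\|\mathbb E(Z-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. With probability at least $1-2ne^{-x}$, the spectrum of $Z$ lies within
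> $$C\{(v\sigma)^{1/2}(\log n)^{3/4}+vx^{1/2}+R_0^{1/3}\sigma^{2/3}x^{2/3}+R_0x\}$$
> of the spectrum of its free model.

A *pencil* is a matrix $\mathcal A$ of size $O(T)$ which is a deterministic matrix plus a bounded number of terms $C_1XC_2$ or $C_1X^\top C_2$, with deterministic $C_i$ of bounded norm.

**Lemma B.2.** Let $\mathcal A$ be a pencil, let $H$ be deterministic and symmetric with $\|H\|\le C$, and let $\delta_0\le\delta\le1$. Suppose that, for all vectors $\mathbf v$ in the free model,
$$\langle\mathbf v,H\mathbf v\rangle\le C\|\mathbf v\|\big(\delta\|\mathbf v\|+\delta^{-1}\|\mathcal A_{\rm free}\mathbf v\|\big).$$
Then, with high probability,
$$H\le C'\delta I+\delta^{-3}\mathcal A^\top\mathcal A.$$
This holds simultaneously for polynomially many such triples $(\mathcal A,H,\delta)$.

*Proof.* Truncate the $\epsilon_{it}$ at $T^{2/d}$, then center and standardize them. With high probability this changes $X$ by $O(1/T)$ in norm. After truncation, symmetric pencils have $\sigma=O(1)$, $v=O(T^{-1/2})$ and $R_0=O(T^{2/d-1/2})$. With $x=\log^2T$, the cited spectral error is $o(\delta_0^2)$. The same theorem gives $\|X\|\le C$.

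The hypothesis implies $H\le C_1\delta+\frac12\delta^{-3}\mathcal A^*\mathcal A$ in the free model. For $s\ge(C_1+1)\delta$, consider
$$Z_s=\begin{pmatrix}\delta(s-H)&\mathcal A^*\\ \mathcal A&-\delta^2I\end{pmatrix}.$$
In the free model its Schur complement satisfies
$$G_s=\delta(s-H)+\delta^{-2}\mathcal A^*\mathcal A\ge\delta^2+\tfrac12\delta^{-2}\mathcal A^*\mathcal A .$$
Hence $\|G_s^{-1/2}\|\le\delta^{-1}$ and $\|\delta^{-2}\mathcal AG_s^{-1/2}\|\le\sqrt2\,\delta^{-1}$. Block inversion gives $\|Z_s^{-1}\|\le3\delta^{-2}$.

Apply the cited theorem on a $\delta/10$-net of $[(C_1+1)\delta,\|H\|]$. The random matrix $Z_s$ is then invertible throughout this interval, so $H-\delta^{-3}\mathcal A^\top\mathcal A$ has no eigenvalue in it. It also has none above $\|H\|$. A union bound gives the simultaneous statement. ∎

**Lemma B.3.** Let $\delta_0\le\delta=o(1)$. Let $G$, $v$ and $v'$ be a deterministic matrix and deterministic vectors of bounded norm. With high probability, for all $\theta,\theta'\in[0,\theta_*+\delta^2]$ and all pairs $(w,\zeta)$, $(w',\zeta')$ of norm at most one that are admissible at $\theta$, $\theta'$, we have
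$$g_j^\top Gg_k'=\operatorname{tr}_T(G)\,w_j^\top\Sigma w_k'+O(\delta),\qquad v^\top g_j=O(\delta),\qquad v'^\top h_j=O(\delta).$$
This holds simultaneously for polynomially many choices of $(\mathcal W,\mathcal Z,G,v,v')$. The test vectors may depend on $\theta$ in a uniformly $\frac12$-Hölder way.

*Proof.* Treat $\mathbf v=(w,\zeta,g,h)$ as independent variables. Let $\mathcal A_\theta\mathbf v$ list the four quantities
$$g-X^\top w+A\zeta,\qquad h-X\zeta+Ew,\qquad P_{\mathcal W}^\perp(w-X\zeta),\qquad P_{\mathcal Z}^\perp(\zeta-\theta BX^\top w).$$
Admissible pairs give vectors in the kernel of this pencil.

Work in the free model, first with $\theta\le\theta_*-\delta^2$. Define $\phi$ and $\chi$ as before, and put
$$\tilde g=\mathsf c^*w-A\zeta,\qquad\tilde h=\mathsf d^*\zeta-Ew .$$
As in (6),
$$w=M(\mathsf c\zeta+\tilde h+\phi),\qquad\zeta=R(\mathsf dw+\tilde g)+(I-\theta BA)^{-1}\chi .$$

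By (1), (5) and (14), $\mathsf c^*M\mathsf c=A$ and $\mathsf d^*R\mathsf d=E+O(1/T)$. Apply $\mathsf c^*$ to the first equation and $\mathsf d^*$ to the second. Up to $\|\mathcal A_\theta\mathbf v\|$, the sources $\phi$ and $\chi$ lie in deterministic subspaces of bounded dimension. Hence, with $\mathcal E=\|\mathcal A_\theta\mathbf v\|+T^{-1/2}\|\mathbf v\|$,
$$\tilde g=\mathsf c^*M\tilde h+O(\mathcal E),\qquad\tilde h=\mathsf d^*R\tilde g+O(\mathcal E).$$

Put $\mathcal K=\mathsf c^*M\mathsf d^*R$, so that $\tilde g=\mathcal K\tilde g+O(\mathcal E)$. Identify a pair $P=(P_0,P_1)$ with $\operatorname{diag}(P_0,P_1,\dots,P_1)\otimes I$. The derivative of $R$ with respect to $A$ in the direction $P$ is $RPR$. The derivative of $M$ with respect to $E$ in a direction $E'$ is $ME'M$. Two applications of (14) and the chain rule therefore give
$$\mathcal KP\mathcal K^*=J_\theta P+O(1/T).$$

With $P$ from Lemma B.1(iii), we obtain $\|P^{-1/2}\mathcal KP^{1/2}\|\le1-c_0\delta$. Hence $\|\tilde g\|+\|\tilde h\|\le C\mathcal E/\delta$, and
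$$\|g-\mathsf dw\|+\|h-\mathsf c\zeta\|\le C\big(\delta\|\mathbf v\|+\delta^{-1}\|\mathcal A_\theta\mathbf v\|\big).\tag{15}$$

Now let $|\theta-\theta_*|\le\delta^2$. Replacing $\theta$ by $\theta_*-\delta^2$ changes $\chi$ by $O(\delta^2\|\mathbf v\|)$. By Lemma B.1(ii), it changes $\tilde g$ and $\tilde h$ by $O(\delta\|\mathbf v\|)$. So (15) holds in this range as well.

By (14) and (15), both signs of the form
$$\operatorname{Re}\{\langle g_j,Gg'_k\rangle-\operatorname{tr}_T(G)\langle w_j,\Sigma w'_k\rangle\}$$
satisfy the hypothesis of Lemma B.2 for the pencil $\mathcal A_\theta\oplus\mathcal A_{\theta'}$. For the linear statements, adjoin an unconstrained scalar coordinate $e$ and use the forms $e\,v^\top g_j$ and $e\,v'^\top h_j$. The hypothesis then follows from (15) and $\|v^\top\mathsf d\|+\|v'^\top\mathsf c\|=O(T^{-1/2})$.

Finally, apply Lemma B.2 on a $\delta^4$-net of values of $\theta$ and $\theta'$. Between net points the pencils change by $O(\delta^2)$, which contributes $O(\delta)$ to its conclusion. ∎

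**Lemma B.4.** The following hold with high probability.

(i) $\|L_0\|\le\lambda_*+C\delta_0$.

(ii) Let $\varepsilon\ge C\delta_0$ and $\theta\le\theta_*-\varepsilon$. Bounded sources $\phi,\chi$ with blocks in $\mathcal W,\mathcal Z$ determine an admissible pair of norm $O(\varepsilon^{-1/2})$. With $G_\theta=(I-\theta^2L_0)^{-1}$, uniformly in $\theta$,
$$\operatorname{tr}_T(G_\theta-I)=\tau+O(\delta_0\varepsilon^{-1/2}),\qquad\operatorname{tr}_T(X^\top G_\theta X)=a(1+\tau)+O(\delta_0\varepsilon^{-1/2}).$$

(iii) For each fixed $i$, the $i$th largest eigenvalue of $L_0$ is at least $\lambda_*-C\delta_0$.

*Proof.* (i) Take $\theta=\theta_*$. Since $A^{-1}-\theta B>0$, completing the square gives
$$\theta\langle\xi+\xi',B(\xi+\xi')\rangle\le\langle\xi,R\xi\rangle+\langle\xi',A^{-1}\xi'\rangle .$$
In the free model, take $\xi=\mathsf dw$ and $\xi'=\mathsf c^*w$. The operator $M^{1/2}\mathsf cA^{-1/2}$ is an isometry, so $\mathsf cA^{-1}\mathsf c^*\le I-E$. Together with $\mathsf d^*R\mathsf d=E+O(1/T)$, this shows that $\theta XBX^*\le1+O(1/T)$.

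Apply Lemma B.2 to the pencil $(w,x)\mapsto x-X^\top w$ and the form $\theta x^\top Bx-\|w\|^2$. The largest eigenvalue of $XBX^\top$ is $\|L_0\|^{1/2}$, so (i) follows.

(ii) By (i), the matrix $\mathcal R=(I-\theta XBX^\top)^{-1}$ is positive with norm $O(1/\varepsilon)$. Its $00$ block is $G_\theta$. The sources determine $w=\mathcal R(\phi+X\chi)$, and $\|\zeta\|\le C(1+\|w\|)$. Equation (6) and Lemma B.3, with $\delta=\delta_0$, give
$$(\phi+X\chi)^\top w=\phi^\top M\phi+\chi^\top A(I-\theta BA)^{-1}\chi+O(\delta_0(1+\|w\|)).\tag{16}$$
Since $\|w\|^2\le C\varepsilon^{-1}(\phi+X\chi)^\top w$, we obtain $\|w\|=O(\varepsilon^{-1/2})$.

First take $\chi=0$, and average (16) over coordinate vectors $\phi$ in block $0$. Then take $\phi=0$, and average over coordinate vectors $\chi$ in block $0$. The two trace formulas follow from
$$\operatorname{tr}_T(M_{00}-I)=s_0a=\tau,\qquad\operatorname{tr}_T\{(I-\theta BA)^{-1}\}_{00}=1+\tau+O(1/T).$$

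(iii) Let $\lambda_1^0\ge\lambda_2^0\ge\cdots$ be the eigenvalues of $L_0$, and put
$$\varphi(\lambda)=T^{-1}\sum_{j\ge i}\frac{\lambda_j^0}{\lambda-\lambda_j^0}.$$
For $\lambda\ge\lambda_*+C\delta_0$, the omitted terms contribute only $O(1/(T\delta_0))$. Part (ii) and Lemma B.1(ii) therefore give constants $\Lambda,C_1$ with the following property. For $C_1\delta_0\le\varepsilon=o(1)$, the average of $|\varphi'|$ over $[\lambda_*+\varepsilon,\lambda_*+\Lambda\varepsilon]$ is $\asymp\varepsilon^{-1/2}$.

Suppose that $\lambda_i^0\le\lambda_*-C_2\delta_0$. Then $|\varphi'|$ varies by a factor of at most $(1+\Lambda)^2$ on $[\lambda_*,\lambda_*+\Lambda C_2\delta_0]$. Comparing $\varepsilon=C_1\delta_0$ with $\varepsilon=C_2\delta_0$ gives a contradiction when $C_2$ is large. ∎

### B.3 The AR-sieve step

**Lemma B.5.** Let $\Gamma=\Gamma_T$ be $m$-variate autocovariance functions with $\sum_l(1+|l|)\|\Gamma(l)\|\le C$ and spectral densities at least $c_0I$. Suppose that a centered sample $x_1,\dots,x_T$ satisfies
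$$\max_{|l|\le p}\|\hat\Gamma_x(l)-\Gamma(l)\|\le\varepsilon,\qquad\max_t\|x_t\|\le\varepsilon\sqrt T,$$
where $p\to\infty$, $p\varepsilon\to0$ and $p^2/T\to0$. Then the series $x_t^*$ produced by Step 3 has $\max_{|l|\le p}\|\Gamma^*(l)-\Gamma(l)\|\to0$. Moreover, uniformly in $v\ne0$, the law of $\sqrt T\,v^\top\bar x^*$ approaches $\mathcal N(0,\sum_lv^\top\Gamma(l)v)$ in Kolmogorov distance.

*Proof.* The population predictor coefficients $\mathbf A=(A_{1,p},\dots,A_{p,p})$ solve $\mathbf A\mathsf T=\boldsymbol\gamma$. Here $\mathsf T$ is block Toeplitz with $\|\mathsf T^{-1}\|\le C$, and $\boldsymbol\gamma=(\Gamma(1),\dots,\Gamma(p))$. With $\mathsf N=\operatorname{diag}(1,\dots,p)\otimes I$,
$$\mathbf A\mathsf N\mathsf T=\boldsymbol\gamma\mathsf N+\mathbf A[\mathsf N,\mathsf T],\qquad\|[\mathsf N,\mathsf T]\|\le C .$$
Hence $\sum_ll^2\|A_{l,p}\|^2\le C$. The same bound holds for the infinite-order coefficients $A_l$, by passing to the limit.

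Best approximation gives $\sum_l\|A_{l,p}-A_l\|^2\le Cp^{-2}$, and so $\sum_l\|A_{l,p}-A_l\|\le Cp^{-1/2}$. The innovation covariance $\Sigma_e$ is bounded below. With $A(1)=I-\sum_lA_l$, it satisfies
$$\Sigma_e=A(1)\Big\{\sum_l\Gamma(l)\Big\}A(1)^\top .$$

The sample Toeplitz matrix differs from $\mathsf T$ by $O(p\varepsilon)$ in norm. Each block of the sample equations, evaluated at $\mathbf A$, is $O(\varepsilon)$. Hence $\sum_l\|\hat A_{l,p}-A_{l,p}\|=O(p\varepsilon)$, and the Yule–Walker innovation covariance is $\Sigma_e+o(1)$.

This covariance is $T^{-1}$ times the sum of the outer products of the $T+p$ residuals of the zero-padded sample. These residuals sum to zero, and each is $O(\varepsilon\sqrt T)$. Dropping the $2p$ end residuals and centering therefore changes the covariance by $o(1)$.

The Yule–Walker model is causal. When driven with its own innovation covariance, it reproduces $\hat\Gamma_x(l)$ for $|l|\le p$ (Brockwell and Davis, 1991). The bootstrap spectral density lies between $1-o(1)$ and $1+o(1)$ times the spectral density of that model. This proves the first claim.

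Summing the bootstrap recursion, with innovations $e_t^*$, gives
$$\hat A(1)\sum_{t=1}^Tx_t^*=\sum_{t=1}^Te_t^*+O_{L^2}(p).$$
The $e_t^*$ are i.i.d., have covariance $\Sigma_e+o(1)$, and are bounded by $C\varepsilon\sqrt T$. The Berry–Esseen inequality and $\hat A(1)=A(1)+o(1)$ give the second claim. ∎

## References

- Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.
- Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electron. J. Stat.* 14.
- Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.
- Bi, D., Han, X., Nie, A. and Yang, Y. (2022). Spiked eigenvalues of high-dimensional sample autocovariance matrices: CLT and applications. arXiv:2201.03181.
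- Bi, D., Shang, H. L., Yang, Y. and Zhu, H. (2021). AR-sieve bootstrap for high-dimensional time series. arXiv:2112.00414; *J. Statist. Plann. Inference* 245, 106402.
- Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.
- Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.
- Bühlmann, P. (1997). Sieve bootstrap for time series. *Bernoulli* 3.
- Dobriban, E., Leeb, W. and Singer, A. (2020). Optimal prediction in the linearly transformed spiked model. *Ann. Statist.* 48.
- Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.
- Kreiss, J.-P., Paparoditis, E. and Politis, D. N. (2011). On the range of validity of the autoregressive sieve bootstrap. *Ann. Statist.* 39.
- Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98.
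- Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* 38.
- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.
- Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.* 45.
- Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.
- Meyer, M. and Kreiss, J.-P. (2015). On the vector autoregressive sieve bootstrap. *J. Time Series Anal.* 36.
- Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *J. Econometrics* 168.
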